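# One Gradient Step Ends Criticality: Hypoactivation and Collapse in Deep ReLU ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** He initialization places a ReLU network at criticality: about half of its neurons are active, and small perturbations neither grow nor decay. Results at initialization suggest that this balance is useful until the depth $d$ exceeds the width $n$. We prove that one gradient step destroys it much earlier. For ReLU ResNets, fully connected networks included, a step on one example that changes the output by order one lowers the average fraction of active neurons by an explicit amount of order $n^{-2/3}$. This produces a sharp threshold at $d\asymp n^{2/3}$. Beyond it, the updated network merges distinct inputs exponentially fast, at a rate that we compute exactly. When $d$ is proportional to $n$, angles between inputs and Jacobians of the normalized features shrink by a factor exponential in $n^{1/3}$. Balanced ResNets, which were designed to remove hypoactivation at initialization, collapse as well. As an application, gradient descent on two labelled points can enter an exponentially long plateau after its first step, even when $d/n\to0$.

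## 1 Introduction

The theory of signal propagation distinguishes a chaotic phase from an ordered phase, in which inputs merge and gradients vanish exponentially with depth. It recommends initializing on the boundary between them [1, 2]. For ReLU networks, He initialization [3] lies on this boundary because half of the neurons are active.

Finite width disturbs the balance only slightly. Hanin and Nica [4] showed that its effect on a fully connected network is a log-Gaussian factor governed by $d/n$. Li, Nica and Roy [5] extended this to ResNets, conditionally on a conjecture. They discovered **hypoactivation**: skip connections leave fewer than half of the neurons active, by a margin of order $1/n$ in their simulations. They introduced Balanced ResNets to remove the effect, and suggested that balancing might allow networks to be trained at a larger depth relative to their width.

Such results bear on learning only if criticality outlasts the start of training. Existing analyses do not decide whether it does. The calculations of the first update in [6, 7] are linear in the learning rate, so they do not see neurons switch. Convergence theorems such as [8] control switching by taking the width to be a large power of the depth. Joint limits of training such as [9] shrink the residual branches as the depth grows.

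In this paper we analyze the first step without linearizing it, at depths up to a constant multiple of the width. Hypoactivation turns out to be the dominant effect.

It is known that ReLU updates act only on active units, and that this asymmetry favours inactivity. Zhou et al. [10] use this for noisy updates of batch normalization parameters, and Dufort-Labbé et al. [11] study it through random walk models and experiments. A related slowing-down heuristic is used in [5]. The new results here are the size of the effect for the true gradient of a deep network, and the change of phase that it causes.

Our contributions are the following.

- We prove an exact law for **hypoactivation caused by a gradient step**. At proportional depth, the total deficit of active neurons rises from order at most $1$ to order $n^{1/3}$.
- We show that the updated network is in the **ordered phase**. We find the rate at which inputs merge and the threshold $d\asymp n^{2/3}$.
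- We show that **balancing does not prevent the collapse**. At equal relative step sizes it increases the rate.
- We deduce an **exponentially long plateau** for gradient descent with a constant learning rate.

No conjecture from [5] is assumed.

## 2 Main Results

Fix $0\le\alpha<1$ and $\lambda=\sqrt{1-\alpha^2}$. With the notation of Table 1, the **Vanilla ResNet** of [5] is

$$z_0=\frac{W_{\rm in}x}{\sqrt{n_{\rm in}}},\qquad z_{\ell+1}=\alpha z_\ell+\lambda\sqrt{\frac2n}\,W_\ell\,\varphi(z_\ell),\quad 0\le\ell<d. \tag{1}$$

The case $\alpha=0$ is a fully connected network. The output $f$ is either the **plain output** $\sqrt n\langle w,z_d\rangle$ of [5] or the **normalized output** $F=\sqrt n\langle w,\hat z_d\rangle$. All weights $W=(W_{\rm in},W_0,\dots,W_{d-1},w)$ start as independent standard Gaussians.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ d$ | width, depth | $\varphi$ | ReLU |
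| $\langle u,v\rangle$ | $n^{-1}\sum_iu_iv_i$ | $\langle u\rangle$ | $n^{-1}\sum_iu_i$ |
| $\Vert u\Vert$ | $\langle u,u\rangle^{1/2}$ | $\hat u$ | $u/\Vert u\Vert$ |
| $x$ | training input | $x',x''$ | test inputs |
| $z_\ell$ | layer $\ell$ on $x$, before the step | $y_\ell,\ y'_\ell$ | normalized layer $\ell$ on $x',x''$, after the step |

*Table 1: Notation. Inputs are fixed and nonzero, and $x''$ is not a positive multiple of $x'$. Either test input may equal $x$.*

We take the step $\widetilde W=W+\eta\nabla_Wf(x)$. The signed number $\eta$ includes the derivative of the loss and may depend on $f(x)$. We let $n\to\infty$ and assume, for a deterministic sequence $\eta_n$ and fixed $\varepsilon,C>0$, that

$$|\eta|\asymp\eta_n,\qquad n^{-1/3}\le\eta_n\le n^{1/2-\varepsilon},\qquad 2\tau^{-9/8}\le d\le Cn,\qquad\text{where }\ \tau:=(\eta_n^2/n)^{1/5}. \tag{2}$$

The main example is $\eta_n=\tau=n^{-1/3}$.

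Asymptotic notation is understood in probability and uniformly over layers. That is, for each $\delta>0$ the statements hold for large $n$ with probability at least $1-\delta$, with constants that may depend on $\delta$. The symbol $\tilde O$ hides a power of $\ln n$.

Define the **interlayer correlation factor** and the **relative step size** by

$$\Gamma=1+\frac{2\lambda^2}{\pi}\sum_{k\ge1}\alpha^{2k}\arcsin(\alpha^k),\qquad \omega_\ell=\frac{\eta}{\sqrt n}\,\|\nabla_{W_\ell}f(x)\|_{\rm Frob}.$$

The results are expressed through

$$\Theta_\ell=\Big(\frac{3\pi^3\Gamma\omega_\ell^2}{\lambda^2}\Big)^{1/5},\qquad h_\ell=\frac{\lambda^2\Theta_\ell^2}{6\pi^2\Gamma},\qquad \Lambda=\lambda^2\sum_{\ell<d}h_\ell. \tag{3}$$

Informally, the step rotates layer $\ell$ by an angle $\Theta_\ell$ and switches off a net fraction $h_\ell$ of its neurons. The precise statement follows.

**Theorem 1.** *Assume (2). The updated Vanilla ResNet has the following properties.*

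*(i) Let $\mathrm{act}_\ell$ be the fraction of active ReLUs in layer $\ell$ on input $x'$. For all intervals $I\subset[\tau^{-9/8},d)$,*

$$\sum_{\ell\in I}\Big(\frac12-\mathrm{act}_\ell\Big)=(1+o(1))\sum_{\ell\in I}h_\ell+\tilde O\big(\sqrt{|I|/n}\big).$$

*(ii) The normalized features of the two test inputs satisfy*

$$\|y_d-y_d'\|\asymp\frac{1+\Lambda}{d}\,e^{-(1+o(1))\Lambda}.$$

*(iii) Let $J_{k,\ell}$ be the derivative of the map $y_k\mapsto y_\ell$ between unit spheres. For all $0\le k<\ell\le d$,*

$$\|J_{k,\ell}\|_{\rm op}\le\exp\Big(\tilde O(1)-(1-o(1))\lambda^2\sum_{k\le j<\ell}h_j\Big).$$

Section 5 describes the proof and Appendix A gives it in full. The next result gives the sizes of these quantities and the effect of the step on the output.

**Proposition 2.** *Under (2), we have $h_\ell\asymp\tau^2$ and $\Lambda\asymp d\tau^2$. For $\tau^{-9/8}\le\ell<d$, we have $\|y_\ell-\hat z_\ell\|=(1+o(1))\Theta_\ell$. The updated normalized output satisfies*

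$$\widetilde F(x')-F(x)=(1+o(1))\operatorname{sgn}(\eta)\Big(\frac{\pi^2n|\bar\eta|^3}{3\Gamma}\Big)^{1/5}. \tag{4}$$

*Here $\bar\eta=\eta$ if $f=F$, and $\bar\eta=\eta\|z_d\|$ if $f$ is the plain output.*

**Remark 3.** Linearization predicts a change of order $\eta d$ in the output. The true change (4) is smaller, and is of order one when $|\eta|\asymp n^{-1/3}$. This is why that step size is our main example.

### 2.1 Collapse of Balanced ResNets

A **Balanced ResNet** [5] replaces $\varphi(z_\ell)$ in (1) by $\varphi(s_\ell\odot z_\ell)$. The entries of the vectors $s_\ell$ are independent uniform signs, and they are not trained.

**Theorem 4.** *Theorem 1 and Proposition 2 hold for Balanced ResNets with $\Gamma$ replaced by $1$.*

For given $\omega_\ell$, the deficit $h_\ell$ is proportional to $\Gamma^{-3/5}$. Balancing therefore increases it whenever $\alpha>0$. At $\alpha=\lambda=1/\sqrt2$ we have $\Gamma\approx1.19$, and the increase is about 11%.

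## 3 Consequences of Theorems 1 & 4 and Comparison to Initialization

### 3.1 A Threshold at Depth $n^{2/3}$

Take $\eta_n=n^{-1/3}$, so that $\Lambda\asymp dn^{-2/3}$. If $d=O(n^{2/3})$, the angle between two inputs has order $1/d$. This is the familiar rate for fully connected networks at initialization [12]. If $d\gg n^{2/3}$, the angle is smaller by a factor $e^{-(1+o(1))\Lambda}$.

The contrast is greatest at $d\asymp n$. Before the step, the sum of $\frac12-\mathrm{act}_\ell$ over all layers is bounded in probability (Lemma 8). After the step, the sum in Theorem 1(i) has order $n^{1/3}$. Theorem 1 concerns normalized features, so dividing each layer by its norm does not undo the collapse.

The constants are small. For a fully connected network whose normalized output moves by $1$, the deficit in the last layers is about $0.075\,n^{-2/3}$. Our statements are asymptotic, and we make no claim about their accuracy at a particular width.

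### 3.2 Exponentially Long Plateaus

Once the network has merged its inputs, gradients from opposite labels can cancel.

**Theorem 5.** *Consider a Vanilla or Balanced ResNet with $n^{2/3+\varepsilon}\le d\le Cn$. Let $x_+,x_-$ be nonzero inputs that are not positive multiples of each other. Train all weights by gradient descent on the hinge loss*

$$\mathcal L=\varphi(1-F(x_+))+\varphi(1+F(x_-)),$$

*with constant learning rate $cn^{-1/3}$, for any fixed $c>0$. Put $D=(\pi^2c^3/(3\Gamma))^{1/5}$, and let $R_n\to\infty$ with $R_n=o(dn^{-2/3})$. With probability at least*

$$\mathbf P\big(\max(1,D-1)<|\mathcal N(0,1)|<D+1\big)-o(1),$$

*every iterate $1\le k\le e^{R_n}$ satisfies $|F(x_+)-F(x_-)|\le e^{-R_n}$, and hence $\mathcal L\ge2-e^{-R_n}$.*

For $D=2$ the limiting bound exceeds $0.31$.

Hu, Xiao and Pennington [13] proved exponentially long plateaus for linear networks whose depth far exceeds their width. There the plateau is present at initialization. Here the first step creates it, and $d/n$ may tend to zero. Theorem 5 does not rule out successful training with other losses or with many much smaller steps.

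## 4 Hypoactivation and Layerwise Correlations After a Step

This section is heuristic. Let $\theta$ be the distance between the old and new normalized layers. Let $\sigma$ be the component of their difference along the backpropagated gradient.

Each updated layer adds $\lambda\omega$ to $\sigma$. Part of $\sigma$ is then lost, because a fraction $\theta/\pi$ of the neurons has switched. The gradient component also feeds $\theta$, while the ReLU contracts $\theta$ at a cubic rate. The changes per layer are

$$\Delta\sigma\approx\lambda\omega-\frac{\lambda^2}{\pi}\theta\sigma,\qquad \Delta(\theta^2)\approx2\lambda^2\Gamma\sigma^2-\frac{2\lambda^2}{3\pi}\theta^3. \tag{5}$$

The factor $\Gamma$ appears because a neuron that is active in one Vanilla layer tends to be active in nearby layers. At the fixed point of (5), $\theta=\Theta\asymp\tau$ and $|\sigma|\asymp\tau^{3/2}$.

Every preactivation thus receives noise of variance about $\theta^2$. Those that were active receive an additional variance $2\lambda^2\sigma^2$, because the gradient passed through them. More neurons therefore leave the active side than enter it. The net loss is $\lambda^2\sigma^2/(2\pi\theta)=h$.

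The lost neurons lie close to zero, so they carry almost none of the norm of the layer. They carry their full share of a generic perturbation. Perturbations therefore shrink relative to the signal.

## 5 Proof Ideas for Theorems 1 & 4

The updated network reuses weights on which its gradient depends. We separate the two by Gaussian conditioning, as in [14, 15]. Each neuron then becomes a function of its own independent Gaussians and of a few coefficients shared by all neurons. A uniform law of large numbers lets us treat these coefficients as fixed. This gives (5) with error bounds, and a Lyapunov function shows that the fixed point attracts every input.

The main difficulty is that the deficit $n^{-2/3}$ is smaller than the fluctuation $n^{-1/2}$ of one layer. We isolate the leading fluctuations and show that they cancel across layers.

We must also show that the difference of two updated trajectories behaves like a generic perturbation. Its overlaps with the two special directions obey the linearization of (5), which is stable. All errors in this part are relative to the distance between the trajectories, so the estimates remain valid when that distance is exponentially small.

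## A Proof of Main Results

We treat both architectures together, with $s_\ell\equiv1$ in the Vanilla case. Put

$$\nu=\tau^{3/2}\ge n^{-1/2},\qquad K=\lceil\ln^2n\rceil,\qquad\rho=(1+\alpha)/2.$$

We write $A\lesssim B$ for $|A|=\tilde O(B)$, coordinatewise if $A$ is a vector. By (2), any positive power of $\tau$ dominates the hidden logarithms. Products of vectors are entrywise. We usually omit the index $\ell$ and write $+$ for the index $\ell+1$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $T=2\Phi-1$.

### A.1 Gaussian representation and averaging

Absorbing the signs into the columns of $W_\ell$ changes neither its law nor gradient descent. A layer then reads $z_+=\alpha z+\lambda A\psi(z)$, where $A=W_\ell/\sqrt n$ and

$$\psi(z)=\sqrt2\,z\,\mathbf 1\{sz>0\}=(z+s|z|)/\sqrt2.$$

Let $\chi=\psi'(z)$ and $e=\psi(z)/\|\psi(z)\|$, and let $P$ project onto $e^\perp$. Define $\delta_\ell$ by $df=\sqrt n\langle\delta_\ell,dz_\ell\rangle$, and put $b=\hat\delta$. The chain rule gives

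$$\delta=\alpha\delta_++\lambda\chi A^{\mathsf T}\delta_+,\qquad \widetilde Av=Av+\omega\langle e,v\rangle b_+,\qquad \omega=\frac{\lambda\eta}{\sqrt n}\|\delta_+\|\,\|\psi(z)\|. \tag{6}$$

**Lemma 6.** *The weights can be realized as*

$$Av=Gv+\langle\xi-G^{\mathsf T}b_+,Pv\rangle\,b_+, \tag{7}$$

*where the $G_\ell$ are independent matrices with the law of $A_\ell$ and the $\xi_\ell$ are independent standard Gaussian vectors.*

*Let $e,e',e''$ be the Gram–Schmidt basis of $\psi(\hat z),\psi(y),\psi(y')$, completed if necessary. Put $g=Ge$, $g'=Ge'$ and $g''=Ge''$. Then all the $g_\ell,g'_\ell,g''_\ell,\xi_\ell$ are independent standard Gaussian vectors, independent of the signs. The trajectory $y$ does not depend on the $g''_\ell$.*

*Proof.* Run the forward pass with the $G_\ell$, and define $A_\ell$ by (7) for $\ell=d-1,\dots,0$. Then $Ae=Ge$. Given the forward pass, the $G_\ell P_\ell$ are independent Gaussian matrices, and (7) resamples the component of $GP$ along $b_+$. This preserves the joint law.

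Since $A^{\mathsf T}b_+=P\xi+\langle g,b_+\rangle e$, the backward pass reveals nothing about the $G_\ell P_\ell$. Now reveal $y$ and $y'$ layer by layer. The vectors $e',e''$ are known before $GP$ is used, so $g',g''$ are fresh. ∎

Put $\zeta_j=\chi_j\xi_j$, with $\chi_j=1$ for $j\ge d$. Extend the Gaussian sequences to all integers and define

$$(Z_\ell,U_\ell,V_\ell)=\lambda\sum_{k\ge0}\alpha^k(g,g',g'')_{\ell-1-k},\qquad B_\ell=\lambda\sum_{k\ge0}\alpha^k\zeta_{\ell+k}.$$

We may take $w=B_d$. We may also take $Z_0,U_0,V_0$ to be the images under $W_{\rm in}$ of the Gram–Schmidt basis of $x,x',x''$, completed by independent vectors.

All expansions below converge geometrically. Cutting them after $K$ terms causes relative errors below $n^{-100}$, which we suppress. With probability $1-O(n^{-5})$ this changes no gate $\chi_j$, because each coordinate of $z_j$ has a fresh Gaussian summand. We also discard the negligible event that a retained Gaussian coordinate exceeds $\ln n$.

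Every coordinatewise expression $H$ that we average is then a function of two kinds of variables:

- one neuron's entries of $g_j,g'_j,g''_j,\xi_j,s_j$, for $|j-\ell|=O(K)$;
- $\tilde O(1)$ scalar coefficients, which are random and common to all neurons.

It is piecewise polynomial of bounded degree, with pieces selected by $\tilde O(1)$ sign tests. We write $\mathbb E$ and $\mathbb P$ for integration over one neuron's entries **with the coefficients held fixed**.

**Lemma 7.** *With probability $1-O(n^{-5})$, the following holds for all layers and all values of the coefficients. If $H\lesssim M$ and $\mathbb P(H\ne0)\le\varpi$, then*

$$\langle H\rangle-\mathbb EH\lesssim M\big(\sqrt{\varpi/n}+1/n\big). \tag{8}$$

*For a polynomial number of sequences of centered functions $H_\ell\lesssim1$, with deterministic coefficients and $\mathbb P(H_\ell\neq0)\le\varpi$, we also have on every interval $I$*

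$$\sum_{\ell\in I}\langle H_\ell\rangle\lesssim\sqrt{\varpi|I|/n}+1/n. \tag{9}$$

*Proof.* A Boolean formula in $m$ polynomial inequalities of bounded degree with $k$ parameters has VC dimension $O(k\ln(2m))$ [16]. The level sets of $H$ use $e^{\tilde O(1)}$ inequalities, so their VC dimension $\mathsf V$ is $\tilde O(1)$.

By the relative VC inequality [17, Section 5.1], with probability $1-n^{-10}$ the empirical frequency of every such set $S$ differs from $\mathbb P(S)$ by at most $C\sqrt{\mathbb P(S)\mathsf V\ln n/n}+C\mathsf V\ln n/n$. Integrating over levels gives (8). In particular, truncation can change the sign of only $\tilde O(1)$ coordinates of a vector with density $\tilde O(1)$, which is within the error of (8).

For (9), split the layers into $O(K)$ residue classes of independent terms and apply Bernstein's inequality. ∎

By (8), the vectors $g_j,g'_j,g''_j,\zeta_j$ in a window of $O(K)$ layers are orthonormal up to $\tilde O(n^{-1/2})$.

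### A.2 The two passes at initialization

Let $N^0=\|z_+\|/\|z\|$ and $M=\|\delta\|/\|\delta_+\|$.

**Lemma 8.** *Each of*

$$\hat z-Z,\quad b-B,\quad A^{\mathsf T}b_+-\xi,\quad N^0-1,\quad M-1,\quad\|\psi(\hat z)\|-1,\quad\langle b,\hat z\rangle$$

*is $\tilde O(n^{-1/2})$. On every interval, $\sum_I\ln N^0_\ell\lesssim\sqrt{|I|/n}$. The quantities $\ln\|z_\ell\|$, $\ln\|\delta_\ell\|$ and $\sum_{j<\ell}\langle s_j\operatorname{sgn}z_j\rangle$ are bounded in probability, uniformly in $\ell$.*

*Proof. Forward pass.* Put $m=\|\psi(\hat z)\|^2-1=\langle s\hat z|\hat z|\rangle$. Then $N^0\hat z_+=\alpha\hat z+\lambda\sqrt{1+m}\,g$. Since $\hat z$ is linear in the $g_j$, we have $\mathbb E[s\hat z|\hat z|]=0$. Induction with (8) gives $m,\ N^0-1\lesssim n^{-1/2}$, and

$$\hat z_\ell-Z_\ell=\sum_k\gamma_kg_{\ell-1-k},\qquad|\gamma_k|\le C\rho^k\sum_{j=\ell-1-k}^{\ell-1}\big(|m_j|+|N^0_j-1|\big).$$

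The only term with negative index comes from $N^0_{-1}=\|Z_0\|$. For odd $H$ with Lipschitz derivative,

$$\langle sH(\hat z)\rangle=\langle sH(Z)\rangle+\sum_k\gamma_k\langle sH'(Z)g_{\ell-1-k}\rangle+O(\|\hat z-Z\|^2). \tag{10}$$

By symmetry, the averages on the right have centered independent summands.

Write $\Xi$ for any variable whose second moment on the event of Lemma 7 is $O(1/n)$. A sum of $d$ terms $O(\Xi^2)$ is bounded in probability. The last two terms of (10) are $\tilde O(1/n)$. Hence $m$ and $N^0-1$ are of type $\Xi$, and so those two terms are also $O(\Xi^2)$. Thus

$$2\ln N^0=\lambda^2\langle sZ|Z|\rangle+2\alpha\lambda\langle Z,g\rangle+\lambda^2(\|g\|^2-1)$$

up to an error that is both $\tilde O(1/n)$ and $O(\Xi^2)$. The bound on intervals follows from (9).

By the Gaussian Poincaré inequality, sums over $I$ of the displayed terms, or of $\langle sH(Z)\rangle$, have fourth moment $O((|I|/n)^2)$. This moment bound implies that their maximal partial sums are bounded in probability [18]. That controls $\ln\|z_\ell\|$.

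Next, $\langle s_+\operatorname{sgn}z_+\rangle$ differs from $\langle s_+T(\alpha\hat z/(\lambda\sqrt{1+m}))\rangle$ by a martingale difference of variance $O(1/n)$. Applying (10) to $\hat z/\sqrt{1+m}$ shows that it is of type $\Xi$ and has bounded partial sums.

*Backward pass.* Let $\iota=\langle b,\hat z\rangle$. By homogeneity, $\langle\delta_\ell,z_\ell\rangle$ equals $f/\sqrt n$ for the plain output and $0$ for the normalized output. We induct downwards, stopping if $|\iota|>n^{-1/2}\ln n$.

We have $A^{\mathsf T}b_+=\xi+re$, where $r=\langle g,b_+\rangle-\langle\xi,e\rangle$. Hence $b_+$ combines the vectors $\zeta_j+r_j\chi_je_j$, $j>\ell$, with weights $(1+o(1))\lambda\alpha^{j-\ell-1}$. The normalized output adds a multiple of $\hat z_d$ of type $\Xi$.

The vector $g_\ell-\lambda Z_{\ell+1}$ is independent of $(Z_j)_{j>\ell}$, so $\langle\chi_je_j,g-\lambda\hat z_+\rangle\lesssim n^{-1/2}$. Inner products of $\zeta_j$ with vectors of bounded norm determined by the forward pass are of type $\Xi$. Therefore $r=\lambda\iota_++O(\Xi)$ and $r\lesssim n^{-1/2}$. Now (6) gives

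$$M^2-1=2\alpha\lambda\langle b_+,\zeta\rangle+\lambda^2\langle\chi^2(\xi^2-1)\rangle+\lambda^2\langle s\operatorname{sgn}z\rangle+\mathcal R,$$

$$\mathcal R=2\alpha\lambda r\langle b_+,\chi e\rangle+4\lambda^2r\langle\xi,e\rangle+2\lambda^2r^2.$$

This proves the $\tilde O(n^{-1/2})$ bounds up to the stopping layer.

The first two terms of $M^2-1$ are backward martingale differences of variance $O(1/n)$, and the third was treated above. Within $K$ layers, $\iota$ changes by a factor $1+o(1)$. Also

$$\langle\chi_je_j,\chi e\rangle=\mathbb E[(Z_j+s_j|Z_j|)(Z+s|Z|)]+o(1)\ge-o(1).$$

It follows that $-C\Xi^2\le\mathcal R\le C(\Xi^2+\iota^2)$. The lower bound keeps $\|\delta_\ell\|$ bounded below in probability. Hence $\iota=O(n^{-1/2})$ and the induction does not stop. The upper bound then controls $\|\delta_\ell\|$ from above. ∎

From now on $|\omega_\ell|\asymp\tau^{5/2}$ and $\omega_+/\omega=1+\tilde O(\nu)$. The update of $W_{\rm in}$ adds $O(\tau^{5/2})b_0$ to layer $0$. We take $\eta>0$. The other case reverses the sign of $\sigma$ below.

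### A.3 One layer of the updated network

By (6) and (7), an updated trajectory satisfies

$$Ny_+=\alpha y+\lambda G\psi(y)+\kappa(y)b_+,\qquad\kappa(y)=\lambda\omega\langle e,\psi(y)\rangle+\lambda\langle\xi-G^{\mathsf T}b_+,P\psi(y)\rangle,$$

where $N$ normalizes. The old trajectory $\hat z$ satisfies the same equation with $N^0$ and $\kappa=0$. Put

$$u=y-\hat z,\qquad\theta=\|u\|,\qquad\sigma=\langle b,u\rangle,\qquad\Pi(y)=2\,\mathbb P(s\hat z>0>sy)\in[0,1].$$

For a pair of trajectories $(y,y')$, put

$$v=y'-y,\qquad\vartheta=\|v\|,\qquad\varsigma=\langle b,v\rangle,\qquad\Delta=\psi(y')-\psi(y),\qquad\kappa=\kappa(y')-\kappa(y).$$

Then

$$N'v_++(N'-N)y_+=\alpha v+\lambda G\Delta+\kappa b_+. \tag{11}$$

We also allow the **base pair** $(\hat z,y)$. For it, $(v,\vartheta,\varsigma)=(u,\theta,\sigma)$, and we write $\Delta_u$ for $\Delta$. Differences before a pair starts are set to zero.

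Let $t=\max_{j\le\ell}\rho^{\ell-j}\vartheta_j$, with $\tau^{5/2}$ added for the base pair. Let $\epsilon=\nu+\max_{j\le\ell}|\sigma_j|$, where the maximum includes each updated member of the pair.

For standard jointly Gaussian $X,X'$ with $\mathbb E(X-X')^2=\vartheta^2$, the formula of Cho and Saul [19] gives $\mathbb E(\psi(X)-\psi(X'))^2=\vartheta^2-\Psi(\vartheta)$, where

$$\Psi(\vartheta)=2\,\mathbb E\max(-XX',0)=\tfrac2\pi(\sin\gamma-\gamma\cos\gamma),\qquad\vartheta=2\sin(\gamma/2).$$

We have $\Psi=\frac2{3\pi}\vartheta^3+O(\vartheta^5)$ and $\frac2{3\pi}\vartheta^3\le\Psi\le\vartheta^2/2$. The function $\vartheta^2-\lambda^2\Psi(\vartheta)$ is increasing.

**Lemma 9.** *As long as $\epsilon\le\tau$, the following hold.*

*(a) We have*

$$v=v^G+\sum_j\beta_j\zeta_{\ell+j}+\tilde O\big(\nu\max_j|\beta_j|\big),$$

*where $v^G$ is linear in $g_j,g'_j,g''_j$, $j<\ell$. All coefficients are $O(t)$. Moreover, $\beta_j=\lambda\alpha^{|j|}\varsigma_{\ell+\min(j,0)}+\tilde O(\epsilon t)$, and this error is $\tilde O(\nu t)$ for $j\ge0$. Each trajectory differs from its Gaussian part by $\tilde O(\epsilon)$.*

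*(b) We have $N-1\lesssim\epsilon$. Each of $N'-N$, $\|\psi(y')\|-\|\psi(y)\|$ and $\kappa-(\varsigma_+-\alpha^2\varsigma)$ is $\tilde O(\epsilon t)$.*

*(c) Let $y^G$ be the Gaussian part of the first member of the pair, and put $c_j=\mathbb E[s\operatorname{sgn}(y^G)\chi^2_{\ell+j}]$. Then*

$$\|\Delta\|^2=\vartheta^2-\Psi(\vartheta)+\sum_jc_j\beta_j^2+\tilde O(\epsilon t^2),$$

$$\vartheta_+^2=\alpha^2\vartheta^2+\lambda^2\|\Delta\|^2+\varsigma_+^2-\alpha^4\varsigma^2+\tilde O(\epsilon t^2).$$

*(d) For the base pair and for two updated trajectories, respectively,*

$$\sigma_+=(1-\lambda^2\Pi(y))\sigma+\lambda\omega+\tilde O(\nu t^{3/2}+\epsilon^2),\qquad\varsigma_+=(1-\lambda^2\Pi(y'))\varsigma+\tilde O(\epsilon t).$$

*Proof.* We induct on $\ell$. The only induction hypothesis is that the earlier normalizing factors are $1+o(1)$, so logarithms do not accumulate.

(a) Both $\kappa$ and $N'-N$ are $O(t)$ directly from their definitions. Unrolling (11) expresses $v$ through the Gaussian vectors and the $b_j$, $j\le\ell$, with geometrically decaying coefficients of size $O(t)$. Replace each $b_j$ by $B_j$. The coefficient of $b_{\ell+j}$ is $(\beta_j-\alpha\beta_{j-1})/\lambda$, so Lemma 8 gives the stated remainder.

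For $j\ge0$ we have $\beta_j=\alpha^j\beta_0$. Approximate orthonormality gives

$$\varsigma=\beta_0/\lambda+\tilde O(\nu t),\qquad\langle b_+,v\rangle=\alpha\varsigma+\tilde O(\nu t).$$

The vector $B_{j+1}$ contains no $\zeta_i$ with $i\le j$. After layer $i$, the coefficient of $\zeta_i$ in a trajectory is therefore only multiplied by factors $\alpha/N$. This shows that all such coefficients are $\tilde O(\epsilon)$, which is all that (b) uses. Part (b) at the earlier layers then gives the formula for $j<0$.

(b) We have $\|\psi(y)\|^2=1+\langle sy|y|\rangle$. Its increment from $y$ to $y'$ is the integral of $2\langle s|\cdot|\,v\rangle$ along the segment between them. Replace the point on the segment by its Gaussian part, at cost $\tilde O(\epsilon t)$. The expectation then vanishes by symmetry, so (8) bounds the increment by $\tilde O(\epsilon t)$.

In the same way, $\|\psi(y)\|-1$ and $\kappa(y)$ are $\tilde O(\epsilon)$. Expanding $N^2$ and $N'^2-N^2$, and using $\langle v,y+y'\rangle=0$, gives the bounds on $N$ and $N'$. Pairing (11) with $b_+$ gives the formula for $\kappa$.

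(c) Under $\mathbb P$, every point on the segment from $y^G$ to $y$ has density $\tilde O(1)$. Indeed, along the Gaussian direction that defines $y^G$, it is piecewise linear with slope $1+o(1)$ and $O(K)$ jumps.

Write

$$\Delta^2=v^2+s\operatorname{sgn}(y)v^2+Q(y,v). \tag{12}$$

Here $Q=2y^2-2v^2$ if $sy>0>sy'$, $Q=2(y+v)^2$ if $sy<0<sy'$, and $Q=0$ otherwise. For fixed $v$, the derivative of $\Delta^2$ in $y$ is at most $C|v|\mathbf 1\{|y|\le|v|\}$ in absolute value. Replacing $y$ by $y^G$ therefore costs $\tilde O(\epsilon t^2)$. Dropping the remainder of $v$ costs no more.

Gaussian symmetry and the independence of the $\xi_j$ now give $\mathbb E[s\operatorname{sgn}(y^G)v^2]=\sum_jc_j\beta_j^2$. Since $Q$ is supported on $|y|\lesssim t$, replacing $v$ by $v^G$ in $Q$ costs $\tilde O(\epsilon t^2)$.

For the resulting Gaussian pair, $\mathbb EQ=-\Psi(\vartheta)+\tilde O(\epsilon t^2)$. If $t\le\epsilon$, this holds because both sides are $\tilde O(\epsilon t^2)$. Otherwise it holds because the two variances are $1+\tilde O(\epsilon)$ and the distance is $\vartheta+\tilde O(\epsilon)$. With (8), this proves the first formula.

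For the second, use (b) and the identity

$$NN'\vartheta_+^2=\|\alpha v+\lambda G\Delta+\kappa b_+\|^2-(N'-N)^2. \tag{13}$$

(d) Put $R(y)=\psi(y)-\chi y$. Equation (6) gives the exact identity

$$N\langle b_+,y_+\rangle=M\langle b,y\rangle+\lambda\langle A^{\mathsf T}b_+,R(y)\rangle+\lambda\omega\langle e,\psi(y)\rangle. \tag{14}$$

For $\hat z$, the last two terms are absent. After dropping the remainder in (a), Gaussian integration by parts in $\xi$ gives

$$\mathbb E[\xi R(y)]=\beta_0^u\,\mathbb E[\chi(\psi'(y)-\chi)]=-\beta_0^u\,\Pi(y), \tag{15}$$

where $\beta^u_0$ belongs to the base pair.

For that pair, $R(y)\lesssim t$, and $R(y)$ vanishes off a set of probability $\tilde O(t)$. The error from (8) is thus $\tilde O(\nu t^{3/2}+\nu^2)$. Dropping the remainder, replacing $A^{\mathsf T}b_+$ by $\xi$, and replacing $\beta_0^u$ by $\lambda\sigma$ each cost at most this much. So does replacing $\omega\langle e,\psi(y)\rangle$ by $\omega$. The normalizing factors cost $\tilde O(\epsilon^2)$.

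For two updated trajectories, subtract their identities (14) and (15). Both $R(y')-R(y)$ and $\Pi(y')-\Pi(y)$ are $\tilde O(t)$, and $\beta_0^u\lesssim\epsilon$. This gives the second formula. ∎

### A.4 The stationary displacement

Put $\Sigma=\pi\omega/(\lambda\Theta)$ and $a=\lambda^2\Theta/\pi$. Then $\Sigma^2=\Theta^3/(3\pi\Gamma)$. At layer $d$ we use the values from layer $d-1$.

**Lemma 10.** *At all layers, $\sigma\lesssim\nu$ and $\theta\lesssim\tau+\min(\theta_0,(\ell+1)^{-1})$. There is a deterministic $\ell_0=\tilde O(1/\tau)$ such that, for $\ell\ge\ell_0$,*

$$\theta=\Theta+\tilde O(\nu),\qquad\sigma=\Sigma+\tilde O(\tau^2),\qquad u=\theta U+\lambda\sigma\sum_j\alpha^{|j|}\zeta_{\ell+j}+\tilde O(\tau^2). \tag{16}$$

*The last estimate holds coefficient by coefficient.*

*Proof.* First let $\ell\le1/\tau$, and suppose that $\epsilon\le\tau^{1.49}$. Lemma 9 gives

$$\theta_+^2\le\theta^2-\lambda^2\Psi(\theta)+\tilde O(\epsilon^2+\epsilon t^2).$$

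By induction, $\theta\le C/(\ell+1)+\tau^{0.99}$. Summing Lemma 9(d) now gives $\sigma\lesssim\nu$, which confirms the assumption on $\epsilon$. Substituting $\epsilon\lesssim\nu$ gives the claimed bound on $\theta$.

For later layers put $X=\theta/\Theta$ and $Y=\sigma/\Sigma$. For the base pair, $c_0=1$. For $j\ne0$ and $\ell+j<d$, the Gaussian arcsine law gives $c_j=\mathbb E[s_\ell s_{\ell+j}]\frac2\pi\arcsin(\alpha^{|j|})+\tilde O(\nu)$. Hence, for $\ell<d-K$,

$$\lambda^4\sum_jc_j\alpha^{2|j|}+1-\alpha^4=2\lambda^2\Gamma+\tilde O(\nu). \tag{17}$$

While $X,Y\lesssim1$, we have $\Pi(y)=\theta/\pi+\tilde O(\nu)$, and Lemma 9 becomes

$$X_+^2-X^2=\tfrac23a(Y^2-X^3)+\tilde O(\nu),\qquad Y_+-Y=a(1-XY)+\tilde O(\nu). \tag{18}$$

If $Y<0$, it increases by at least $a/2$ per layer. It therefore becomes nonnegative within $\tilde O(1/\tau)$ layers, with $X$ still $\tilde O(1)$, and then stays nonnegative. For $Y\ge0$ set

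$$\mathcal E=(X-1)^2(X+\tfrac12)+\tfrac13(Y-1)^2(Y+2).$$

Its derivative in $X^2$ is $\frac32(X-1)$, which is Hölder of order $\frac12$ in $X^2$. Thus (18) gives

$$\mathcal E_+-\mathcal E=-a\big[(X-1)(X^3-1)+X(Y-1)^2(Y+1)\big]+\tilde O(\nu).$$

The bracket is at least $c\mathcal E$ when $X\ge\frac12$, and at least $\frac14$ otherwise. So $X,Y$ remain $\tilde O(1)$ and approach $(1,1)$ within $\tilde O(1/\tau)$ layers. Near that point the error improves to $\tilde O(\nu\sqrt{\mathcal E}+\nu^2+\tau^2\mathcal E)$. After a further $\tilde O(1/\tau)$ layers, $\mathcal E\lesssim\tau$.

In the last $K$ layers (17) may fail, but Lemma 9 shows that $X$ and $Y$ move there by only $\tilde O(\tau)$. This proves the first two estimates in (16).

For any pair we have

$$2\langle\Delta,\psi(y)\rangle=\|\psi(y')\|^2-\|\psi(y)\|^2-\|\Delta\|^2. \tag{19}$$

For the base pair, (19) and Lemma 9 give $\langle\Delta_u,e\rangle\lesssim\tau^2$ and $\|\Delta_u\|=\theta+\tilde O(\tau^2)$. Hence $G\Delta_u=\theta g'+\tilde O(\tau^2)$. Unrolling (11) proves the last estimate. ∎

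From now on $\epsilon\lesssim\nu$.

### A.5 Hypoactivation calculation

**Lemma 11.** *For $\ell\ge\ell_0$, we have $\mathbb E[s\operatorname{sgn}y]=-2h_\ell+\tilde O(\tau^{5/2})$. On every interval $I\subset[\ell_0,d)$,*

$$\sum_{\ell\in I}\langle s\operatorname{sgn}y\rangle=-2\sum_{\ell\in I}h_\ell+\tilde O\big(|I|\tau^{9/4}+\sqrt{|I|/n}\big).$$

*Proof.* The remainder in Lemma 9(a) is $\tilde O(\tau^3)$ and may be dropped. Given the $g_j$ and the signs, $y$ is then Gaussian. By (16), its mean and variance are

$$\bar y=\hat z+\tilde O(\tau^2),\qquad S^2=S_0^2+\sum_j\beta_j^2\chi^2_{\ell+j},\qquad S_0=\theta+\tilde O(\tau^2). \tag{20}$$

Here $\bar y$ is linear in the $g_j$, and $S_0$ is constant under $\mathbb E$.

By symmetry, $\mathbb E[sT(\bar y/S_0)]=0$. Expand in $S^2/S_0^2-1\lesssim\tau$. Only $|\bar y|\lesssim\tau$ contributes, so

$$\mathbb E[s\operatorname{sgn}y]=\mathbb E[sT(\bar y/S)]=-\sum_j\frac{\beta_j^2}{S_0^2}\,\mathbb E\Big[s\chi^2_{\ell+j}\frac{\bar y}{S_0}\phi\Big(\frac{\bar y}{S_0}\Big)\Big]+\tilde O(\tau^3).$$

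Replacing $\bar y$ by $\hat z$ changes each inner expectation by $\tilde O(\tau^2)$.

For $j\ne0$, the correlation of $\hat z_\ell$ and $\hat z_{\ell+j}$ is bounded away from $1$. Hence $\mathbb E[\chi^2_{\ell+j}\mid\hat z_\ell,s_\ell]$ is Lipschitz in $\hat z_\ell$. The other factor is odd, so the inner expectation is $\tilde O(\tau^2)$.

For $j=0$, we have $\chi^2=2\cdot\mathbf 1\{s\hat z>0\}$. The inner expectation is then

$$2\phi(0)S_0\int_0^\infty r\phi(r)\,dr+\tilde O(\tau^2)=S_0/\pi+\tilde O(\tau^2).$$

Therefore $\mathbb E[s\operatorname{sgn}y]=-\lambda^2\sigma^2/(\pi\theta)+\tilde O(\tau^{5/2})$, and (16) gives the first claim.

For the sum, divide the layers into blocks of length $\lceil1/\tau\rceil$. On each block, $\theta=\bar\theta+\tilde O(\nu)$ for a point $\bar\theta$ of the grid $\nu\mathbb Z$. The signs of $y$ and $Z+\bar\theta U$ differ with probability $\tilde O(\nu)$. By (8),

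$$\langle s\operatorname{sgn}y\rangle=\mathbb E[s\operatorname{sgn}y]+\langle s\operatorname{sgn}(Z+\bar\theta U)\rangle+\tilde O(\nu^{3/2}).$$

Apply (9) with $\varpi=O(\tau)$, simultaneously for all relevant grid points. It shows that replacing $Z+\bar\theta U$ by $Z$ changes the sum over any subinterval of a block by $\tilde O(n^{-1/2})$. The interval $I$ meets at most $2+\tau|I|$ blocks. Finally, (9) gives $\sum_I\langle s\operatorname{sgn}Z\rangle\lesssim\sqrt{|I|/n}$. ∎

### A.6 Two nearby trajectories

For two updated trajectories and $\ell\ge\ell_0$, define the overlaps

$$p=\langle u,\hat v\rangle/\theta,\qquad q=(\theta/\sigma)\langle b,\hat v\rangle.$$

Put $\ell_1=\lceil\tau^{-9/8}\rceil$.

**Lemma 12.** *For the inputs $x',x''$ and $\ell_1/2\le\ell\le\ell_1$, we have $\vartheta\asymp\tau^{9/8}$ and $|p|+|q|\lesssim\tau^{1/8}$.*

*Proof.* Lemma 10 gives $\varsigma\lesssim\nu$ and $t\lesssim\tau+1/(\ell+1)$. Comparison with the base pair gives $c_j\ge-\tilde O(\theta+\nu)$. Since $1-\lambda^2\Pi\ge\alpha^2$, Lemma 9(d) gives $\varsigma_+^2-\alpha^4\varsigma^2\ge-\tilde O(\nu t^2)$. Hence, for $\ell\le\ell_1$,

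$$\vartheta_+^2\ge\vartheta^2-\lambda^2\Psi(\vartheta)-o\big((\ell+1)^{-3}\big). \tag{21}$$

As $\vartheta_0$ is bounded below, induction gives $\vartheta\ge c/(\ell+1)$.

After layer $\ell_0$, (16) gives $\varsigma=\sigma'-\sigma\lesssim\tau^2$, where primes refer to $y'$. From layer $\ell_0+K$ on, the upper bound corresponding to (21) therefore holds too. It gives $\vartheta\le C/\ell$ on $[\ell_1/2,\ell_1]$.

The bound on $q$ follows. For $p$, use $2\langle u,v\rangle=\theta'^2-\theta^2-\vartheta^2$ and $\theta'-\theta\lesssim\nu$. ∎

We need two kinds of pairs.

- **Case I.** The pair comes from the inputs $x',x''$, and we set $k=\ell_1$.
- **Case II.** The pair starts at a layer $k\ge\ell_0$, with $y'_k$ proportional to $y_k+\varepsilon'V_k$. Here $V_k$ is a standard Gaussian vector independent of the weights, represented by auxiliary $g''_j$, $j<k$. The number $\varepsilon'>0$ is as small as we wish, depending on $n$.

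In Case II, initially $\hat v=V+\tilde O(\nu)$ and $|p|+|q|\lesssim\tau$.

**Lemma 13.** *In both cases, for $k\le\ell\le d-K$,*

$$\ln\frac{\vartheta_\ell}{\vartheta_k}=-\lambda^2\sum_{k\le j<\ell}(1+o(1))\Big(h_j+\frac{\vartheta_j}{3\pi}\Big)+\tilde O\Big(\sqrt{\frac{\ell-k}{n}}\Big). \tag{22}$$

*The factors $1+o(1)$ are uniform in $j$ and do not depend on $\ell$. The last $K$ layers change $\vartheta$ by a factor $1+o(1)$.*

*Proof.* Define

$$\mu=\tau+\max_{j\le\ell}\rho^{\ell-j}\big(|p_j|+|q_j|+\vartheta_j/\tau\big),\qquad\mathsf e=\tau^{9/8}\mu+\vartheta+\tau^2.$$

The maximum starts at $\ell_1/2$ in Case I and at $k$ in Case II. We work while $\mu\le\tau^{1/10}$, and Step 4 shows that this never fails.

By *noise* we mean an expression $\langle H,V\rangle+\langle H',g''\rangle$, where $H,H'\lesssim1$ do not depend on any $g''_j$.

*Step 1: the form of $\hat v$.* Lemma 9 gives $\vartheta_+/\vartheta=1-\lambda^2\vartheta/(3\pi)+\tilde O(\tau^{6/5})$. Hence $\vartheta=O(\tau^{9/8})$ persists, $t\asymp\vartheta$, and $\vartheta_+/\vartheta=1+O(\tau^{9/8})$.

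By (19), $\langle\Delta/\vartheta,e\rangle\lesssim\tau$. Off a set of probability $\tilde O(\tau)$ we have $\Delta_u\Delta=\chi^2uv$. The symmetry used in Lemma 9(c) then gives $\langle\Delta_u,\Delta/\vartheta\rangle=\theta p+\tilde O(\tau^2)$. Thus $\langle\Delta/\vartheta,e'\rangle\lesssim\mu$. Since also $\|\Delta\|/\vartheta=1+O(\tau)$, we obtain $G\Delta/\vartheta=g''+\tilde O(\mu)$.

Unrolling (11) yields $\hat v=V+r$, where the coefficients of $r$ are:

- $\tilde O(\mu)$ on the $g'_j$ and $g''_j$;
- $\tilde O(\tau)$ on the $g_j$;
- $\lambda\alpha^{|j|}\sigma q/\theta+\tilde O(\nu)\lesssim\sqrt\tau\mu$ on $\zeta_{\ell+j}$.

The remainders from Lemma 9(a) are $\tilde O(\tau^3)$ for $y$ and $\tilde O(\tau^2\mu)$ for $\hat v$. We drop them inside expectations below, at a cost within the stated errors.

*Step 2: the overlap $p$.* Take the inner product of (11) with the same equation for the base pair. The terms containing $N-N^0$ or $N'-N$ are $\tilde O(\nu\tau^2\vartheta)$, because $\langle\hat z,v\rangle\lesssim\tau\vartheta$ and $\langle u,y\rangle=\theta^2/2$. Step 1 and approximate orthonormality give

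$$\frac{\langle u_+,v_+\rangle}{\vartheta}=\alpha^2\theta p+\lambda^2\Big\langle\Delta_u,\frac\Delta\vartheta\Big\rangle+(1-\alpha^4)\frac{\sigma^2q}{\theta}+\theta\cdot\text{noise}+\tilde O(\tau\mathsf e).$$

Off a set of probability $\tilde O(\vartheta)$, we have $\Delta/\vartheta=\psi'(y)\hat v$. Put $H=\psi'(y)\Delta_u-u\lesssim\tau$. By (8),

$$\langle\Delta_u,\Delta/\vartheta\rangle=\theta p+\langle H,V\rangle+\mathbb E[Hr]+\tilde O(\tau\mathsf e).$$

Write $H=s\operatorname{sgn}(\hat z)u+H_0$. The first part contributes $\lambda^2(\sigma^2q/\theta)\sum_jc_j\alpha^{2|j|}+\tilde O(\tau\mathsf e)$ to $\mathbb E[Hr]$, with the $c_j$ of the base pair.

The function $H_0$ equals $-2u$ on $\{s\hat z>0>sy\}$, equals $2y$ on $\{s\hat z<0<sy\}$, and vanishes elsewhere. In $\mathbb E[H_0r]$, replace $u$ by $\theta U$ and $r$ by its Gaussian part. This costs $\tilde O(\nu\tau\mu)$. That Gaussian part equals

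$$\big(p+\tilde O(\sqrt\tau\mu)\big)U+\tilde O(\tau)\hat z$$

plus a centered variable independent of $(\hat z,U)$. Integrating first over $\hat z$ gives

$$\mathbb E[H_0U]=-\tfrac12\phi(0)\theta^2\,\mathbb E|U|^3+\tilde O(\nu\tau^2)=-\theta^2/\pi+\tilde O(\nu\tau^2).$$

Combining these estimates with (16)–(18), we obtain

$$p_+=p+a\big(-p+\tfrac23q\big)+\text{noise}+\tilde O(\mathsf e). \tag{23}$$

*Step 3: the overlap $q$.* Subtracting the identities (14) gives

$$\varsigma_+/\vartheta=\varsigma/\vartheta+\lambda\langle\xi,R(y')-R(y)\rangle/\vartheta+\tilde O(\sqrt\tau\,\mathsf e).$$

The vector $(R(y')-R(y))/\vartheta$ is a sum of three terms:

- $(\psi'(y)-\chi)V$, which contributes $\sqrt\tau\cdot\text{noise}$ and has mean zero against $\xi$;
- a term $\tilde O(\mu)$ supported on a set of probability $\tilde O(\tau)$;
- a term $\tilde O(1)$ supported on a set of probability $\tilde O(\vartheta)$.

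By (8), the contributions of the last two differ from their means by $\tilde O(\nu\sqrt\tau\mu+\nu\sqrt\vartheta+\nu^2)=\tilde O(\sqrt\tau\,\mathsf e)$. By (15),

$$\mathbb E[\xi(R(y')-R(y))]=-\beta_0\Pi(y')-\beta_0^u\big(\Pi(y')-\Pi(y)\big).$$

In the notation of (20), $\Pi(y)=2\,\mathbb E[\mathbf 1\{s\hat z>0\}\Phi(-s\bar y/S)]$. By Step 1, passing from $y$ to $y'$ changes $\bar y$ by $\tilde O(\tau\vartheta)$. It changes $S$ by $\vartheta\big(p+\tilde O(\sqrt\tau\mu+\vartheta/\tau)\big)$.

Both partial derivatives of the integrand have mean absolute value $\tilde O(1)$. The derivative in $S$ has mean $1/\pi+\tilde O(\sqrt\tau+\vartheta/\tau)$, by the integral in Lemma 11. Hence

$$\big(\Pi(y')-\Pi(y)\big)/\vartheta=p/\pi+\tilde O(\mathsf e/\tau).$$

Together with $\Pi(y')=\theta/\pi+\tilde O(\nu)$, this gives

$$q_+=q+a(-p-q)+\text{noise}+\tilde O(\mathsf e). \tag{24}$$

*Step 4: stability.* The linear map in (23)–(24) contracts $(3p^2+2q^2)^{1/2}$ by the factor $1-a+O(a^2)$. This absorbs the error $\tilde O(\tau^{9/8}\mu)$.

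Condition on everything except the $g''_j$. The noise accumulated through these linear maps is Gaussian with variance $\tilde O(1/(n\tau))$, so it is $\tilde O(\tau)$ at all layers. Moreover, $\vartheta$ changes at relative rate $o(a)$. It follows that

$$\mu\lesssim\tau+\vartheta/\tau. \tag{25}$$

This confirms the assumption $\mu\le\tau^{1/10}$.

*Step 5: the distance.* Substitute $\hat v=V+r$ in (12). Comparing $\operatorname{sgn}y$ with $\operatorname{sgn}\hat z$ and using symmetry gives $\mathbb E[s\operatorname{sgn}(y)r^2]\lesssim\tau\mu^2$. Since $y$ does not depend on the $g''_j$,

$$\mathbb E[s\operatorname{sgn}(y)Vr]=\mathbb E[s\operatorname{sgn}y]\,\mathbb E[Vr]\lesssim\tau^2\mu.$$

By (8), the two empirical averages differ from these means by $\tilde O(\nu\mu)$.

By (20), $y$ has density $\phi(0)+o(1)$ near zero. It is independent of $V$, and $\int Q(y,v)\,dy=-|v|^3/3+sv^3$. Hence

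$$\langle Q\rangle/\vartheta^2=-(1+o(1))\tfrac2{3\pi}\vartheta+\tilde O(\nu\sqrt\vartheta+\nu^2).$$

The terms containing $\kappa$ in (13) are $\tilde O(\tau\mu^2\vartheta^2)$. By (25), all the relative errors above are $\tilde O(\tau^{5/2})+o(\vartheta)$. Also $NN'=(N^0)^2+\tilde O(\tau^{5/2})$. Taking logarithms in (13),

$$2\ln\frac{\vartheta_+}{\vartheta}=\lambda^2\langle s\operatorname{sgn}y\rangle-(1+o(1))\frac{2\lambda^2}{3\pi}\vartheta-2\ln N^0+\mathcal M+\tilde O(\tau^{5/2}),$$

$$\mathcal M=\lambda^2\langle s\operatorname{sgn}(y)(V^2-1)\rangle+2\alpha\lambda\langle V,g''\rangle+\lambda^2(\|g''\|^2-1).$$

Conditionally on $y$ and the signs, the proof of (9) gives $\sum_I\mathcal M_\ell\lesssim\sqrt{|I|/n}$. Lemmas 8 and 11 now give (22).

In the last $K$ layers, Lemma 9 keeps $\varsigma/\vartheta\lesssim\sqrt\tau$ and $\vartheta_+/\vartheta=1+\tilde O(\tau)$. ∎

### A.7 Proofs of the theorems

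**Lemma 14.** *With probability tending to one, every coordinate of every $y_\ell$ has absolute value at least $n^{-10}$.*

*Proof.* We first show that $t\lesssim\theta$ for the base pair. For $\ell\ge\ell_0$ this follows from Lemma 10. For earlier layers there are two cases.

- Suppose $x'$ is not a positive multiple of $x$. Then (21) also holds for the base pair, whose additional error is $\tilde O(\tau^4+\nu^2t^{3/2})$. Hence $\theta\ge c/(\ell+1)$.
- Otherwise $\theta_0\asymp\sigma_0\asymp\tau^{5/2}$ and $t\lesssim\tau$. Lemma 9(d) keeps $\sigma\ge c\tau^{5/2}$ and $\sigma_+\ge\alpha^2\sigma$. Lemma 9(c) then gives $\theta_+^2\ge\theta^2-\tilde O(\tau t^2)$, which keeps $t=O(\theta)$.

Lemma 9(c) now gives $\|\Delta_u\|^2\ge\theta^2/3$. The vectors $\psi(y)$ and $\psi(\hat z)$ lie in the same orthant, and their norms agree up to $\tilde O(\nu t)$. Therefore $\|P\psi(y)\|\ge c\theta\ge1/n$.

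Given both passes and the earlier layers, the random part of $Ny_+$ is $\lambda\|P\psi(y)\|(g'-\langle g',b_+\rangle b_+)$. A Gaussian density bound and a union bound prove the claim for $\ell\ge1$.

At layer $0$, all coordinates exceed $n^{-2}$ in absolute value before the step, with probability tending to one. Let $j$ be the first layer at which neuron $i$ is active on $x$, or $d$ if there is none. Then $\delta_{0,i}=\alpha^j\delta_{j,i}$. If $\alpha^j\le n^{-3}$ or $x\cdot x'=0$, the update of this coordinate is negligible. Otherwise $\xi_j$ makes it conditionally Gaussian with standard deviation at least $n^{-4}$, and the density bound applies again. ∎

**Proof of Proposition 2.** The orders of $h_\ell$ and $\Lambda$ follow from Lemma 8, and the displacement is given by (16). The update of $w$ changes the output by $O(\eta)=o(\sqrt n\,\nu)$. Hence

$$\widetilde F(x')-F(x)=\sqrt n\langle w,u_d\rangle+O(\eta)=(1+o(1))\sqrt n\,\Sigma_{d-1}.$$

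By (6), $\omega_{d-1}=(1+o(1))\lambda\bar\eta/\sqrt n$. Substituting gives (4). ∎

**Proof of Theorems 1 and 4.** Part (i) is Lemma 11, since $2\,\mathrm{act}_\ell-1=\langle s\operatorname{sgn}y\rangle$.

For (ii), write (22) in Case I as

$$\ln(\vartheta_{j+1}/\vartheta_j)=-(1+o(1))\frac{\lambda^2}{3\pi}\vartheta_j-(L_{j+1}-L_j),\qquad L_{\ell_1}=0.$$

Since $1/n\le\tau^3$, we have $\tilde O(\sqrt{j/n})=o(1+j\tau^2)$. Also $\ell_1\tau^2\to0$. Hence

$$L_j=(1+o(1))\lambda^2\sum_{i<j}h_i+o(1).$$

The sequence $e^{-L_j}/\vartheta_j$ has increments of order $e^{-L_j}$, and it starts at order $\ell_1$ by Lemma 12. Its value at layer $d-K$ therefore has order

$$\ell_1+\sum_je^{-L_j}\asymp\min(d,\tau^{-2})\asymp\frac d{1+\Lambda}.$$

This proves (ii).

For (iii), Lemma 14 shows that $J_{k,\ell}$ exists. Let $k\ge\ell_0$, and apply (22) in Case II with $\varepsilon'$ sufficiently small. This gives

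$$\|J_{k,\ell}V_k\|\le\exp\Big(O(1)-(1-o(1))\lambda^2\sum_{k\le j<\ell}h_j\Big),$$

where $J_{k,\ell}$ is extended by zero in the radial direction. The Gaussian vector $V_k$ is independent of $J_{k,\ell}$. Hence $\|J_{k,\ell}\|_{\rm op}\le n^4\|J_{k,\ell}V_k\|$ except with probability $O(n^{-7/2})$. A union bound covers all pairs $(k,\ell)$.

For $k<\ell\le\ell_0$, start the same perturbation at layer $k$, and let $\bar\vartheta$ be the running maximum of $\vartheta$. Lemma 9(d) gives $\varsigma\lesssim\nu\ell_0\bar\vartheta\lesssim\sqrt\tau\,\bar\vartheta$. Lemma 9(c) then gives $\bar\vartheta_+\le(1+\tilde O(\tau))\bar\vartheta$. Thus $\|J_{k,\ell}\|_{\rm op}\le e^{\tilde O(1)}$. Splitting a general interval at $\ell_0$ completes the proof. ∎

**Proof of Theorem 5.** At initialization, $F(x_+)$ is standard Gaussian. By (8), the distance between the two normalized trajectories obeys $\vartheta_+^2=\vartheta^2-\lambda^2\Psi(\vartheta)+\tilde O(n^{-1/2})$. It is therefore $o(1)$ at layer $d$, and $F(x_-)=F(x_+)+o(1)$.

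Restrict $|F(x_+)|$ to a compact subinterval of $(\max(1,D-1),D+1)$. Exactly one hinge is then active. The first step is $cn^{-1/3}\nabla F(x_+)$ or $-cn^{-1/3}\nabla F(x_-)$, and the preceding results apply to each of these steps. By (4), both updated outputs lie in a compact subinterval of $(-1,1)$.

By Theorem 1(iii) and (22), there is $c'>0$ such that, with $E=\exp(-c'dn^{-2/3})$,

$$\|J_{k,\ell}\|_{\rm op}\le E^{(\ell-k)/d-o(1)}\ \text{ along both trajectories},\qquad\vartheta_\ell\le E^{\ell/d-o(1)}. \tag{26}$$

Here $d\ge n^{2/3+\varepsilon}$ lets us absorb all factors $e^{\tilde O(1)}$.

As in [13], we now bound the gradient on a ball and count the steps needed to leave it. Take any weights within Euclidean distance $E^{1/16}$ of the first iterate. While its gates are fixed, each normalized layer map has first and second derivatives bounded by a power of $n$.

Variation of constants with (26) shows, by induction over layers, that both trajectories move by at most $E^{1/16-o(1)}$. Indeed, the perturbation at each layer is at most $E^{1/16-o(1)}$, the quadratic remainder is at most $E^{1/8-o(1)}$, and each is amplified by at most $E^{-o(1)}$. By Lemma 14, no gate changes. Each layer derivative therefore changes by at most $E^{1/16-o(1)}$. Expanding their product shows that the Jacobian bound in (26) persists.

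At layer $\lfloor d/4\rfloor$, the two perturbed trajectories are within $E^{1/16-o(1)}$ of each other. The same induction shows that they have identical gates from there on. It also shows that their distance is at most $E^{1/4}$ at every layer $\ell\ge d/2$.

Consequently $|F(x_+)-F(x_-)|\le E^{1/4-o(1)}$. The gradients of $F(x_+)$ and $F(x_-)$ in the weights of the upper half differ by at most $E^{1/4-o(1)}$. Their gradients in the lower half pass through $J_{\lceil d/2\rceil,d}$, so each is at most $E^{1/2-o(1)}$.

Both hinges are active throughout the ball. Hence

$$\|\nabla\mathcal L\|_2=\|\nabla F(x_-)-\nabla F(x_+)\|_2\le E^{1/4-o(1)}.$$

Leaving the ball therefore takes at least $E^{-1/8}\ge e^{R_n}$ steps. Letting the compact subinterval exhaust $(\max(1,D-1),D+1)$ gives the stated probability. ∎
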